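\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rd}{\mathrm{d}}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Mean squared Wasserstein distances determine\\ a cluster of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean squared distance from a point to a Euclidean cluster depends on the cluster only through its centroid and variance. This is why the centroid-based and distance-based forms of $K$-means agree, and it remains true for distributions on the line under the $2$-Wasserstein metric. We show that in dimension two or more it fails as completely as possible. For almost everywhere positive densities on a cube, the mean squared Wasserstein distance to a cluster, as a function of the query measure, determines the entire law of the cluster. For positive densities on $\R^p$, including Gaussians, we identify exactly what is lost; the loss comes only from translations and dilations. No smoothness or density bounds are assumed. It follows that linear combinations of squared Wasserstein distances are universal approximators. We also show that every partition of finitely many such densities with distinct shapes is the Voronoi partition of $K$ suitable centroids. In dimension at least three the same holds for arbitrary populations, up to an arbitrarily small error.
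\end{abstract}

\section{Introduction}

Many data sets consist of probability measures $\mu_1,\dots,\mu_n$ on $\R^p$, such as normalized images or fitted Gaussians. To group them, one can run $K$-means with the $2$-Wasserstein distance $W_2$ in place of the Euclidean norm. \citet{ZCY} observed that this can be done in two inequivalent ways. One represents each cluster by its barycenter, and the other works with average squared distances to all members. They gave examples and experiments in which the barycenter misrepresents a cluster while the average distances do not.

This paper answers the question behind their comparison: how much do average squared distances know about a cluster that its barycenter does not? For positive densities on a fixed cube of dimension at least two, they know everything.

{\bf Background on $K$-means scores.} Let $P$ be the law of a cluster in a metric space. Its \emph{score}, or Fr\'echet function, is the mean squared distance from a query point to a $P$-distributed point. In a Hilbert space,
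\begin{equation}\label{eq:flat}
\bE\|X-y\|^2=\|\bE X-y\|^2+\bE\|X-\bE X\|^2 .
\end{equation}
Three familiar properties of $K$-means in $\R^p$ come from this expansion of the square. The score remembers only a centroid and a variance. A matrix of squared distances has rank at most $p+2$. Nearest-centroid cells are convex polyhedra.

Now let $\cP_2(\R^p)$ be the set of probability measures with $\|\mu\|^2:=\int\|x\|^2\,\rd\mu<\infty$. A \emph{population} is a Borel probability measure $P$ on $(\cP_2(\R^p),W_2)$ with $\int\|\mu\|^2\,\rd P<\infty$. Its score is
\begin{equation}\label{eq:score}
\cF_P(\nu)=\int W_2^2(\mu,\nu)\,\rd P(\mu),\qquad \nu\in\cP_2(\R^p).
\end{equation}

{\bf Our contributions.} For $p\ge2$ and almost everywhere positive densities on the unit cube, we show that each of the three properties is replaced by its extreme opposite. (i) The score $\cF_P$ determines $P$. On $\R^p$ we describe all pairs of populations of positive densities that share a score (Theorem~\ref{thm:main}). (ii) Squared distances span a dense space of functions, and the distance operator of a fully supported population has no null vector (Corollary~\ref{cor:univ}). (iii) Every partition of a finite data set is a nearest-centroid partition. For $p\ge3$, so is every partition of a population, up to any prescribed error (Theorem~\ref{thm:vor}).

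{\bf Existing work.} Wasserstein barycenters are due to \citet{AC}, and \citet{Dom} used them in a Lloyd-type algorithm. \citet{ZCY} introduced the distance-based formulation and its semidefinite relaxation, and emphasized that \eqref{eq:flat} fails in Wasserstein space.

Whether distances determine a law is a classical question. In a Hilbert space, $y\mapsto\bE\|X-y\|^r$ determines the law of $X$ when $r>0$ is not an even integer; see \citet{Linde} and \citet{Lyons}. The exponent of $K$-means is one of the exceptions. In metric statistics one uses the whole distribution of the distance to each query point. This identifies the law if a power of the metric has strong negative type \citep{DCM}, or under finite-dimensionality conditions \citep{Wang}. No power of $W_2$ has negative type when $p\ge3$, by the results of \citet{ANN}. We use only the second moment of the distance, so our conclusion is false in Hilbert spaces and cannot be obtained by an isometric embedding into one.

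Universal approximators on spaces of measures have been built by applying a nonlinearity, to a Hilbert embedding \citep{CS} or to Wasserstein distances from prototypes \citep{OTGNN}. Corollary~\ref{cor:univ} shows that on our class none is needed. \citet{MC} and \citet{Khurana} proved that linearized optimal transport separates two classes generated by controlled families of shifts, scalings and shears. The proof of Theorem~\ref{thm:vor} produces a reference measure for which these features separate arbitrary classes. The maximal covariances that we work with are, up to sign and normalization, Busemann functions in the sense of \citet{Bonet}. Our refinement lemma follows the degeneration of Brenier maps to Knothe maps in \citet{CGS}. The sliver construction built on top of it is, to our knowledge, new.

\section{Scores of the Wasserstein $K$-means methods}

Write $\bar x_\mu$ for the mean of $\mu$ and $\sigma_\mu^2=\int\|x-\bar x_\mu\|^2\,\rd\mu$. If $\sigma_\mu>0$, the \emph{shape} $\mu^\circ$ is the law of $(X-\bar x_\mu)/\sigma_\mu$ for $X\sim\mu$. Two measures have the same shape exactly when they differ by a translation and a positive dilation. Let $M(\mu,\nu)$ be the maximum of $\bE\langle X,Y\rangle$ over couplings of $\mu$ and $\nu$. Then
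\begin{equation}\label{eq:split}
W_2^2(\mu,\nu)=\|\mu\|^2+\|\nu\|^2-2M(\mu,\nu),\qquad
M(\mu,\nu)=\langle\bar x_\mu,\bar x_\nu\rangle+\sigma_\mu M(\mu^\circ,\nu).
\end{equation}

\subsection{Scores based on barycenters}

The centroid-based method replaces a cluster by a minimizer $\bar\mu$ of $\cF_P$. It discards only a constant if
\begin{equation}\label{eq:par}
\cF_P(\nu)=W_2^2(\bar\mu,\nu)+\cF_P(\bar\mu)\qquad\text{for all }\nu.
\end{equation}
The next two examples satisfy \eqref{eq:par}, and so mark the limits of any identifiability theorem.

\begin{ex}[\bf Measures on the line]\label{ex:line}
For $p=1$, quantile functions embed $\cP_2(\R)$ isometrically onto a convex subset of $L^2(0,1)$. Hence \eqref{eq:par} follows from \eqref{eq:flat}.
\end{ex}

\begin{ex}[\bf Location and scale]\label{ex:ls}
By \eqref{eq:split}, $M(\mu,\nu)$ is linear in $(\bar x_\mu,\sigma_\mu)$ when the shape is fixed. So if all members of a cluster have the same shape, then \eqref{eq:par} holds in any dimension.
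\end{ex}

\subsection{Scores based on pairwise distances}

The distance-based algorithm of \citet{ZCY} moves each $\mu_i$ to the cluster $G_k$ that minimizes $|G_k|^{-1}\sum_{j\in G_k}W_2^2(\mu_i,\mu_j)$. This is the score \eqref{eq:score} of the uniform law on the cluster. It can see more than a barycenter and a variance.

\begin{ex}[\bf Equal barycenters, different scores]
Let $0<\epsilon<1$. Let $P$ be uniform on the two centered Gaussians in $\R^2$ with independent coordinates of standard deviations $(1+\epsilon,1-\epsilon)$ and $(1-\epsilon,1+\epsilon)$. Obtain $Q$ by rotating both through $45^\circ$. Each cluster has barycenter $N(0,I)$ and variance $2\epsilon^2$. If $\nu$ is the standard Gaussian on the first axis, then $M(\mu,\nu)$ is the standard deviation of the first coordinate of $\mu$. Thus $\cF_P(\nu)-\cF_Q(\nu)=2(\sqrt{1+\epsilon^2}-1)>0$.
\end{ex}

\section{Identifiability and universality guarantees}

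A \emph{box} is a product of $p$ nonempty open intervals, bounded or not. Let $\cD$ be the set of $\mu\in\cP_2(\R^p)$ that are equivalent to Lebesgue measure on some box, which may depend on $\mu$. Let $\cD_0\subset\cD$ consist of those whose box is $(0,1)^p$. Nondegenerate Gaussians and their finite mixtures lie in $\cD$. Images with positive pixel intensities, read as piecewise constant densities, lie in $\cD_0$.

\begin{thm}[\bf The score determines the cluster]\label{thm:main}
Let $p\ge2$, let $P$ and $Q$ be populations on $\cD$, and let $O\subset\R^p$ be open and nonempty. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cF_P(\nu)=\cF_Q(\nu)$ for every $\nu$ with finite support in $O$.
\item[(b)] $\cF_P=\cF_Q$ on $\cP_2(\R^p)$.
\item[(c)] $P$ and $Q$ give the same expectation to $\bar x_\mu$, to $\|\mu\|^2$, and to $\sigma_\mu\Phi(\mu^\circ)$ for every bounded Borel function $\Phi$.
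\end{enumerate}
If $P$ and $Q$ are populations on $\cD_0$, these conditions are equivalent to $P=Q$.
\end{thm}

So on $\cD$ the linearity in Example~\ref{ex:ls} is the only source of ambiguity. For a cluster of nondegenerate Gaussians $N(0,V)$ of equal trace, the score determines the law of $V$. For a finite cluster in $\cD_0$, it determines every member and its relative frequency. Example~\ref{ex:line} shows that $p\ge2$ is necessary.

\begin{cor}[\bf Universality of squared distances]\label{cor:univ}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Let $\mathcal N$ be a dense subset of $\cP([0,1]^p)$. The linear span of $\{W_2^2(\cdot,\nu):\nu\in\mathcal N\}$ is dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\cD_0$, and in $L^2(\Pi)$ for every population $\Pi$ on $\cD_0$.
\item[(ii)] Let $\Pi$ be a population on $\cD_0$ whose support is $\cP([0,1]^p)$. Then the operator $\mathcal Af(\nu)=\int W_2^2(\mu,\nu)f(\mu)\,\rd\Pi(\mu)$ is injective on $L^2(\Pi)$. Its eigenfunctions with nonzero eigenvalues span a dense subspace.
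\item[(iii)] For such $\Pi$, the kernel $\kappa(\mu,\mu')=\int W_2^2(\mu,\nu)W_2^2(\mu',\nu)\,\rd\Pi(\nu)$ satisfies $\iint\kappa\,\rd\Lambda\,\rd\Lambda>0$ for every nonzero finite signed measure $\Lambda$ on $\cD_0$.
\end{enumerate}
\end{cor}

\begin{rem}[\bf What the distance matrix contains]
Let $\mu_1,\mu_2,\dots$ be independent draws from a population as in (ii), and let $A=(W_2^2(\mu_i,\mu_j))_{i,j\le n}$ be the input of distance-based $K$-means. The sample is almost surely dense. By (i), the indicator of any cluster is therefore an $L^2(\Pi)$ limit of linear combinations of the columns $W_2^2(\cdot,\mu_j)$. Also $(A^2)_{ij}/n\to\kappa(\mu_i,\mu_j)$ almost surely, so $A$ supplies a positive definite, characteristic kernel with no bandwidth. Some condition on the support is needed, because product measures form a flat subset of Wasserstein space.
\end{rem}

The second theorem concerns the assignment step of the centroid-based method.

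\begin{thm}[\bf Every clustering is a Voronoi partition]\label{thm:vor}
\leavevmode
\begin{enumerate}
\item[(i)] Let $p\ge2$, and let $\mu_1,\dots,\mu_n\in\cD$ have distinct shapes. For every partition $G_1,\dots,G_K$ of $[n]$ there are finitely supported $\nu_1,\dots,\nu_K$ such that
\[
W_2(\mu_i,\nu_k)<W_2(\mu_i,\nu_l)\qquad\text{for all } i\in G_k \text{ and } l\ne k .
\]
\item[(ii)] Let $p\ge3$, let $P$ be a population on $\cD$, and let the label $Y(\mu)\in[K]$ be a Borel function of $\mu^\circ$. For every $\epsilon>0$ there are finitely supported $\nu_1,\dots,\nu_K$ such that, with $P$-probability at least $1-\epsilon$, the unique nearest of them to $\mu$ is $\nu_{Y(\mu)}$.
\end{enumerate}
\end{thm}

On $\cD_0$ a measure is determined by its shape, so (i) covers all distinct data and (ii) covers all Borel labels. On $\cD$ a shape condition is needed: two centroids cannot separate the middle one of three collinear translates from the other two.

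\citet[Remark 9]{ZCY} found images that are misclassified even by the barycenters of the true classes. For data in our class, Theorem~\ref{thm:vor} places such failures in the choice of barycenters as centers. The nearest-center rule itself can express the true labels.

\begin{rem}[\bf Where the second dimension enters]
Transport from $\mu$ to a finitely supported $\nu$ cuts $\mu$ into convex cells, and derivatives of the score give the $P$-average of the mean of each cell. This looks like first-moment information. However, a very light atom can be placed so that its cell is a thin sliver along an interface. The thickness of the sliver, measured in a second dimension, reproduces the transport potential of its neighbors. The sliver reaches a given point exactly when a linear functional of that potential is less than the sliver's mass. As the mass varies, the \emph{average} length of the sliver traces out the \emph{distribution function} of that functional. Two such slivers, one inside the other, recover the law of the shape.
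\end{rem}

\section{Discussion}

The gap between the two forms of Wasserstein $K$-means is as large as it can be. From dimension two on, the score used by the distance-based form is a complete description of a cluster in $\cD_0$, whereas the centroid-based form keeps only its minimizer.

Our results concern information and expressive power. They give no rates or algorithms, and they do not say that minimizing either $K$-means objective finds a prescribed partition. The query measures in the proofs have many scales, and the centroids in Theorem~\ref{thm:vor} are very close together. Positivity on a box is used to keep every cut visible along one line segment. We have not proved the theorems for general supports or singular measures, or Theorem~\ref{thm:vor}(ii) for $p=2$. These cases and quantitative versions are natural next questions.

\appendix

\section{Background on optimal transport}

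We write points of $\R^d$, $d\ge2$, as $x=(z,x')=(z,w,t)$ with $z,t\in\R$ and $w\in\R^{d-2}$. The variable $w$ is absent when $d=2$. A probability measure is \emph{regular} if it is equivalent to Lebesgue measure on a bounded open convex set. A \emph{probe} is a measure $\nu=\sum_j\theta_j\delta_{y_j}$ with finitely many distinct sites $y_j$ and positive weights summing to one. We use three standard facts.

\medskip\noindent\textbf{(F1) Cells} \citep{Brenier,AHA}. Let $\mu\in\cP_2(\R^d)$ be absolutely continuous and let $\nu$ be a probe. There is a \emph{potential} $\psi(x)=\max_j(\langle x,y_j\rangle-h_j)$ whose \emph{cells} $C_j=\{x:\psi(x)=\langle x,y_j\rangle-h_j\}$ satisfy $\mu(C_j)=\theta_j$. For any such $\psi$, sending $C_j$ to $y_j$ is the unique optimal coupling. If $\mu$ is regular, $\psi$ is unique up to an additive constant. We put
\[
\mu^j=\theta_j^{-1}\mu|_{C_j},\qquad b_j(\mu,\nu)=\int_{C_j}z\,\rd\mu .
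\]
If the sites lie on a coordinate axis, the cells are slabs between prescribed quantiles of that coordinate.

\medskip\noindent\textbf{(F2) Stability.} Suppose $\mu_k\to\mu$ weakly, where all these measures are absolutely continuous and supported in one compact set. Then $b_j(\mu_k,\nu)\to b_j(\mu,\nu)$, by stability of optimal couplings \citep[Theorem 5.20]{Villani}. If $\mu$ is regular, then potentials normalized by $\psi_k(0)=0$ converge uniformly. Indeed, their offsets $h_j$ are bounded because every cell meets the compact set. Any limit of the offsets gives each closed cell $\mu$-mass at least $\theta_j$, hence exactly $\theta_j$, and (F1) applies.

\medskip\noindent\textbf{(F3) Factorization.} Let $\xi$ and $\xi'$ be Borel maps from a standard Borel space to standard Borel spaces. If the value of $\xi$ determines that of $\xi'$, then $\xi'$ is measurable for the $\sigma$-field generated by $\xi$. This follows from Lusin's separation theorem \citep[Theorem 14.7]{Kechris}.

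\begin{lem}[\bf Refinement]\label{lem:ref}
In the setting of (F1), take probes $\nu^j=\sum_k\theta_{jk}\delta_{y_{jk}}$ and set $\nu_\epsilon=\sum_{j,k}\theta_j\theta_{jk}\delta_{y_j+\epsilon y_{jk}}$. As $\epsilon\downarrow0$,
\[
M(\mu,\nu_\epsilon)=M(\mu,\nu)+\epsilon\sum_j\theta_jM(\mu^j,\nu^j)+o(\epsilon),
\]
and cell $(j,k)$ of $(\mu,\nu_\epsilon)$ converges in $\mu$-measure to the intersection of $C_j$ with cell $k$ of $(\mu^j,\nu^j)$.
\end{lem}

\begin{proof}
The couplings $\gamma$ of $X\sim\mu$ with a label $(j,k)$ of law $(\theta_j\theta_{jk})$ form a weakly compact set. On it, $I_0=\bE\langle X,y_j\rangle$ and $I_1=\bE\langle X,y_{jk}\rangle$ are continuous, and $M(\mu,\nu_\epsilon)=\max(I_0+\epsilon I_1)$. By (F1), $I_1$ has a unique maximizer $\gamma^*$ among the maximizers of $I_0$, namely the two-level partition in the statement. A maximizer $\gamma_\epsilon$ of $I_0+\epsilon I_1$ satisfies
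\[
0\le I_0(\gamma^*)-I_0(\gamma_\epsilon)\le\epsilon\,[I_1(\gamma_\epsilon)-I_1(\gamma^*)].
\]
So $\gamma_\epsilon\to\gamma^*$, and the expansion follows. The limiting cells have null boundaries, so weak convergence gives convergence of the cells in measure.
\end{proof}

Taking $\nu^j=\delta_{c_je_1}$ gives
\begin{equation}\label{eq:der}
M\Big(\mu,\sum_j\theta_j\delta_{y_j+\epsilon c_je_1}\Big)=M(\mu,\nu)+\epsilon\sum_jc_j\,b_j(\mu,\nu)+o(\epsilon).
\end{equation}
The difference quotients in \eqref{eq:der} are bounded by $\|\mu\|\max_j|c_j|$.

\section{Proofs}

We first prove an approximation result for the cell moments $b_j$, giving its main argument before the proofs of its lemmas. The theorems are then deduced in Sections~\ref{sec:pfmain} and~\ref{sec:pfvor}.

\subsection{Approximation by cell moments}

Let $(\Omega,\bP)$ be a standard Borel probability space. A \emph{family} $\mu$ is a Borel map $\omega\mapsto\mu_\omega$ into the absolutely continuous members of $\cP_2(\R^d)$ such that $\int|z|\,\rd\mu_\omega$ is in $L^1(\bP)$. It is \emph{regular} if each $\mu_\omega$ is regular and $|z|\le Z(\omega)$ on its support for some $Z\in L^1(\bP)$. We suppress $\omega$, use jointly measurable densities, and discard null sets freely. \emph{Probes, masses and quantile levels never depend on $\omega$.} Cells, potentials and quantiles do.

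Let $V(\mu,\nu)\subset L^1(\bP)$ be the span of the random variables $b_j(\mu,\nu)$. Let $\cV(\mu)$ be the closed linear span of all the spaces $V(\mu,\nu)$. A tuple $(f_1,\dots,f_r)$ is \emph{attainable from $\mu$} if it lies in the $L^1$ closure of $\bigcup_\nu V(\mu,\nu)^r$. Thus a single probe must approximate all its entries at once. Attainability is preserved by limits and by linear maps of tuples.

Write $\mu'\preceq\mu$ if every tuple attainable from $\mu'$ is attainable from $\mu$. It suffices to check the tuples $(b_j(\mu',\nu))_j$. The relation is transitive and implies $\cV(\mu')\subset\cV(\mu)$.

\begin{prop}[\bf Cell moments approximate all functions of the shape]\label{prop:key}
Let $p\ge2$, and let $P$ be a population on $\cD$. Regard the identity map as a family $\mu$ on $(\cD,P)$. For bounded Borel $\Phi_1,\dots,\Phi_r$, put $f_a=\sigma_\mu\Phi_a(\mu^\circ)$. Then each $f_a$ lies in $\cV(\mu)$. If $p\ge3$, the tuple $(f_1,\dots,f_r)$ is attainable from $\mu$.
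\end{prop}

The proof uses five lemmas.

\begin{lem}[\bf Elementary operations]\label{lem:ops}
Let $\mu$ be a family.
\begin{enumerate}
\item[(a)] Fix a probe. If one tuple is attainable from each $\mu^j$, their concatenation is attainable from $\mu$. In particular $\mu^j\preceq\mu$.
\item[(b)] Let $T$ be a fixed surjective linear map and $\tau$ a random vector. The image $\mu'$ of $\mu$ under $(z,x')\mapsto(z,Tx'+\tau)$ satisfies $\mu'\preceq\mu$.
\item[(c)] Let $\mu_k\preceq\mu$ be regular with a common bound $Z$. Suppose that almost surely their supports stay bounded and $\mu_k\to\mu'$ weakly, where $\mu'$ is a family. Then $\mu'\preceq\mu$.
\end{enumerate}
\end{lem}

Let $\mu$ be a regular family with density $f$, and let $0<\alpha<1$. Denote by $t_\alpha$ the $\alpha$-quantile of $t$. Let $\mu^+$ and $\mu^-$ be $\mu$ conditioned on $t>t_\alpha$ and on $t<t_\alpha$, and call $\rho=f(\cdot,t_\alpha)$ the \emph{slice}. The level $\alpha$ is \emph{good} if, almost surely, $t_\alpha$ is a Lebesgue point of $t\mapsto f(\cdot,t)\in L^1(\R^{d-1})$, and $\rho$ is positive almost everywhere on the section of the support and zero outside it. Almost every level is good, by Lebesgue's differentiation theorem and Fubini's theorem.

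\begin{lem}[\bf Slivers]\label{lem:sliver}
Let $\alpha$ be good, let $m>0$, and let $\nu^\pm$ be probes. Let $\psi^\pm$ be the potential of $(\mu^\pm,\nu^\pm)$, and put $\phi^\pm=\psi^\pm(\cdot,t_\alpha)$. Define $c$ by $\int(c-\phi^+-\phi^-)_+\,\rho=m$. Then the regular family $S$ with density
\[
m^{-1}\rho(z,w)\,\mathbf 1\{\phi^-(z,w)<t<c-\phi^+(z,w)\}
\]
satisfies $S\preceq\mu$.
\end{lem}

We call $S$ the \emph{sliver of mass $m$}. It is \emph{one-sided} if $\nu^-=\delta_0$, in which case we take $\phi^-=0$. Below, \emph{homogeneous} means continuous and positively homogeneous of degree one on $[0,\infty)^N$.

\begin{lem}[\bf Reading a planar sliver]\label{lem:read}
Fix $0<\lambda_1<\dots<\lambda_N$. Let $S$ be a regular family in $\R^2$ with density $\varrho(z)\mathbf 1\{0<t<c-\phi(z)\}$. Here $\varrho$ is positive almost everywhere on a random interval $I=(z_-,z_+)$ and zero elsewhere, and $\phi$ is a random convex piecewise affine function with slopes among the $\lambda_j$. Let $\ell_j$ be the length of $\{z\in I:\phi(z)<c,\ \phi'(z)=\lambda_j\}$. Then $H(\ell_1,\dots,\ell_N)\in\cV(S)$ for every homogeneous $H$.
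\end{lem}

\begin{lem}[\bf Parallel planar sections]\label{lem:sec}
Let $S$ be a regular family in $\R^d$ with $d\ge3$. Let $\pi$ be the law of $w$, and let $S^w$ be the conditional law of $(z,t)$ given $w$. Regard $(S^w)$ as a planar family $\tilde S$ under $\bP(\rd\omega)\pi_\omega(\rd w)$. If $f_1,\dots,f_r\in\cV(\tilde S)$, then $(\int f_a\,\rd\pi)_{a\le r}$ is attainable from $S$.
\end{lem}

A probe is \emph{graded} if its sites have distinct positive first coordinates.

\begin{lem}[\bf Encoding a shape on a segment]\label{lem:enc}
Let $\mu$ be a regular family supported on boxes $I\times B$, with $I=(z_-,z_+)$ and $L=z_+-z_-$. Let $o$ be a random point of $\overline B$. For a graded probe $\nu$, let $\ell^\nu$ be the vector of the lengths of $C_j\cap(I\times\{o\})$. There are real random variables $\xi_1,\xi_2,\dots$ with the following properties.
\begin{enumerate}
\item[(i)] Outside a null set, their values determine $\mu^\circ$ and $\sigma_\mu/L$.
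\item[(ii)] For each $k$ there are graded probes $\nu_n$ and fixed matrices $T_n$ such that $T_n\ell^{\nu_n}/L\to(\xi_1,\dots,\xi_k)$ in probability.
\end{enumerate}
\end{lem}

\subsubsection{Proof of Proposition~\ref{prop:key}}

Call a tuple \emph{accessible} if its entries lie in $\cV(\mu)$ when $p=2$, or if it is attainable from $\mu$ when $p\ge3$. Accessibility is preserved by $L^1$ limits. Bounded continuous functions are dense in $L^1$ of the image of $\sigma_\mu P(\rd\mu)$ under the shape map. So we may assume that the $\Phi_a$ are continuous.

\medskip\noindent\emph{Step 1} (\textbf{Truncate}). Fix $k\ge3$. For each coordinate in turn, starting with $z$, condition on the slab between the quantiles $1/k$ and $1-1/k$. The result $\hat\mu$ is a regular family on boxes, with $Z=\sqrt k\,\|\mu\|$ by Chebyshev's inequality. By Lemma~\ref{lem:ops}(a), $\hat\mu\preceq\mu$. Choose a good level $\alpha<1/k$ for $\hat\mu$, and let $\mu^+$ and $\rho$ be its upper part and its slice.

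The measure $\mu^+$ is $\mu$ conditioned on a box $I\times B$ of mass at least $(1-2/k)^{p+1}$. Hence $\mu^+\to\mu$ in $W_2$ as $k\to\infty$, and $\sigma_{\mu^+}\le2\|\mu\|$ for large $k$. By dominated convergence it suffices to show, for fixed $k$, that the tuple $(\sigma_{\mu^+}\Phi_a((\mu^+)^\circ))_a$ is accessible.

\medskip\noindent\emph{Step 2} (\textbf{Read the cells along a segment}). Let $\pi$ be the $w$-marginal of $\rho/\|\rho\|_1$. When $p=2$, integrals over $w$ are to be omitted. Let $\nu$ be graded, and let $\ell^\nu(w)$ list the lengths in which the cells of $(\mu^+,\nu)$ meet $I\times\{(w,t_\alpha)\}$. We claim that for homogeneous $H_1,\dots,H_r$,
\begin{equation}\label{eq:trace}
\Big(\int H_a(\ell^\nu(w))\,\pi(\rd w)\Big)_{a\le r}\quad\text{is accessible.}
\end{equation}

Let $S_m\preceq\hat\mu$ be the one-sided sliver of mass $m$ with $\nu^+=\nu$. Write $c_m$ for its constant and $\pi_m$ for its $w$-marginal. For $\pi_m$-almost every $w$, the conditional law $S_m^w$ has density proportional to
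\[
\rho(z,w)\,\mathbf 1\{0<t<c_m-\phi^+(z,w)\}.
\]
This has the form required by Lemma~\ref{lem:read}, the slopes being the first coordinates of the sites. Let $\ell^{(m)}(w)$ be the corresponding length vector. By Lemma~\ref{lem:read}, and Lemma~\ref{lem:sec} if $p\ge3$, the tuple $(\int H_a(\ell^{(m)})\,\rd\pi_m)_a$ is accessible.

For fixed $\omega$, the function $\phi^+$ is bounded on the support of $\rho$. So for large $m$ we have $c_m>\sup\phi^+$ and $\ell^{(m)}=\ell^\nu$. Moreover $(c_m-\phi^+)/m\to1/\|\rho\|_1$ uniformly, so $\pi_m\to\pi$ in total variation. All entries are bounded by a multiple of $Z$, and \eqref{eq:trace} follows.

\medskip\noindent\emph{Step 3} (\textbf{Recover the shape}). Apply Lemma~\ref{lem:enc} to $\mu^+$ under $\tilde\bP=P(\rd\omega)\pi_\omega(\rd w)$, with $o=(w,t_\alpha)$. Fix $j$ and bounded continuous functions $\Psi_a$ on $\R^j$. Take $\nu_n$ and $T_n$ from part (ii) of that lemma for $(\xi_1,\dots,\xi_j)$, and use \eqref{eq:trace} with
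\[
H_a(\ell)=\|\ell\|_1\,\Psi_a(T_n\ell/\|\ell\|_1).
\]
Since $\|\ell^{\nu_n}\|_1=L$, letting $n\to\infty$ shows that $(\int L\,\Psi_a(\xi_1,\dots,\xi_j)\,\rd\pi)_a$ is accessible.

Functions of the form $\Psi(\xi_1,\dots,\xi_j)$ are dense among the $\sigma(\xi_1,\xi_2,\dots)$-measurable elements of $L^1(L\,\rd\tilde\bP)$. By part (i) of the lemma and (F3), these elements include $\sigma_{\mu^+}\Phi_a((\mu^+)^\circ)/L$. Integration over $w$ is an $L^1$ contraction, and $\sigma_{\mu^+}\Phi_a((\mu^+)^\circ)$ does not depend on $w$. Hence this tuple is accessible. \qed

\subsubsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
(a) By Lemma~\ref{lem:ref}, $b_{(j,k)}(\mu,\nu_\epsilon)\to\theta_jb_k(\mu^j,\nu^j)$ for all $(j,k)$, with domination by $\int|z|\,\rd\mu$. (b) The cells of $\mu'$ for the sites $(\lambda_j,y'_j)$ pull back to the cells of $\mu$ for the sites $(\lambda_j,T^\top y_j')$, and the $b_j$ are unchanged. (c) Use (F2) and dominated convergence.
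\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sliver}]
Write $\nu^\pm=\sum_j\theta_j^\pm\delta_{y_j^\pm}$. For small $\delta>0$, consider the probe with
\begin{itemize}
\item weight $m\delta$ at $0$,
\item weights $(1-\alpha-m\delta)\theta_j^+$ at $y_j^++e_d/\delta$,
\item weights $\alpha\theta_j^-$ at $y_j^--e_d/\delta$.
\end{itemize}
Fix $\omega$ and translate $t$ so that $t_\alpha=0$. Normalize $\psi^\pm(0)=0$, which only translates $S$ vertically. Up to a constant, the potential of $\mu$ for this probe is
\[
\max\big\{0,\ \ t/\delta+\psi_\delta^+-c_\delta^+,\ \ -t/\delta+\psi_\delta^--c_\delta^-\big\}.
\]
Here $\psi_\delta^\pm$ is a maximum of affine functions with gradients $y_j^\pm$, and $\psi_\delta^\pm(0)=0$. Thus $|\psi_\delta^\pm|\le C$ on the support of $\mu$, with $C$ independent of $\delta$. Let $U^0,U^+,U^-$ be the parts of the support on which the three terms are maximal. Then
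\begin{equation}\label{eq:U0}
U^0=\{\psi_\delta^--c_\delta^-\le t/\delta\le c_\delta^+-\psi_\delta^+\}.
\end{equation}

Since $U^0$ is nonempty, $c_\delta^++c_\delta^-\ge-2C$. Comparing the three terms now gives, within the support,
\[
\{\pm t/\delta\ge c_\delta^\pm+2C\}\subset U^\pm\subset\{\pm t/\delta\ge c_\delta^\pm-C\}.
\]
We have $\mu(U^+)=1-\alpha-m\delta$ and $\mu(U^-)=\alpha$. The distribution function of $t$ equals $\alpha$ at $0$ and has derivative $\|\rho\|_1>0$ there. So the inclusions force $c_\delta^\pm=O(1)$. In particular, $\mu$ conditioned on $U^\pm$ converges to $\mu^\pm$ in total variation. The function $\psi_\delta^\pm$ is a potential for this conditioned measure and $\nu^\pm$. By (F2), $\psi_\delta^\pm\to\psi^\pm$ uniformly.

Condition $\mu$ on $U^0$ and stretch $t$ by the factor $1/\delta$. The resulting density is $m^{-1}f(z,w,\delta t)$ on a set that stays bounded. Take any sequence of $\delta$ along which $c_\delta^\pm\to c^\pm$. By \eqref{eq:U0} and the Lebesgue point property, the density converges in $L^1$ to
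\[
m^{-1}\rho\,\mathbf 1\{\phi^--c^-<t<c^+-\phi^+\}.
\]
The limit has mass one, so $c^++c^-=c$. Therefore, after a further vertical translation by $c_\delta^-$, the measures converge to $S$ as $\delta\to0$. Apply parts (a), (b) and (c) of Lemma~\ref{lem:ops}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Let $\Lambda$ be a signed measure with bounded density with respect to $\bP$ that annihilates $\cV(S)$. By the Hahn--Banach theorem, it suffices to show that $\int H(\ell)\,\rd\Lambda=0$.

Choose a good level $\alpha$ for $S$ and put $\eta=t_\alpha>0$. Since $\phi$ is increasing, the set $J=\{z\in I:\phi(z)<c-\eta\}$ is an interval $(z_-,z_\alpha)$. The slice is $\rho=\varrho\mathbf 1_J$. Put $R(z)=\int_{z_-}^z\rho$ and $\gamma=\eta/\alpha$. Let $F_\pm$ be the distribution function of $z$ under $S^\pm$. Both are continuous and strictly increasing on $J$, where
\begin{equation}\label{eq:Fpm}
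F_-=\gamma R,\qquad F_+'=\frac{(c-\eta-\phi)\,\rho}{1-\alpha}.
\end{equation}

\noindent\emph{From mean lengths to a joint law.} Let $\Upsilon_\pm$ be positive nondecreasing step functions on $[0,1]$. Let $\nu^\pm$ be the probe on the $z$-axis with quantile function $\Upsilon_\pm$. The potentials of $(S^\pm,\nu^\pm)$ depend only on $z$. Their sum $\chi$ satisfies $\chi'=\Upsilon_+(F_+)+\Upsilon_-(F_-)$ almost everywhere on $J$. For $z\in J$, define
\begin{equation}\label{eq:A}
A(z)=\int_{z_-}^z(\chi(z)-\chi(\zeta))\rho(\zeta)\,\rd\zeta=\int_{z_-}^z\chi'R
=\int\Upsilon_+\,\rd\beta_+^z+\int\Upsilon_-\,\rd\beta_-^z ,
\end{equation}
where $\beta_\pm^z$ is the image of the measure $R(\zeta)\mathbf 1_{(z_-,z)}(\zeta)\,\rd\zeta$ under $F_\pm$.

Let $S'\preceq S$ be the sliver of mass $m$ for these probes. By the equation defining its constant, its open support projects on the $z$-axis to the interval $\{z\in J:A(z)<m\}$. Each endpoint of this interval is the dominated limit of the conditional mean of $z$ on an extreme quantile slab of $S'$. So both endpoints lie in $\cV(S')\subset\cV(S)$, and
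\[
\int\!\!\int_J\mathbf 1\{A(z)<m\}\,\rd z\,\rd\Lambda=0\qquad\text{for every }m>0 .
\]
In other words, the finite signed measure $\tilde\Lambda=\Lambda(\rd\omega)\mathbf 1_J(z)\,\rd z$ has zero image under $A$. In particular $\int e^{-A}\,\rd\tilde\Lambda=0$.

Take $\Upsilon_\pm=\sum_k\tau_k^\pm\mathbf 1_{[u_k,1]}$, with finitely many levels $0=u_0<u_1<\dots<1$ and arbitrary $\tau_k^\pm>0$. By \eqref{eq:A}, the image of $\tilde\Lambda$ under the nonnegative vector $(\beta_\pm^z[u_k,1])_{k,\pm}$ has zero Laplace transform, so it is zero. A monotone class argument shows that $\tilde\Lambda$ vanishes on the $\sigma$-field $\mathcal G$ generated by $(\omega,z)\mapsto(\beta_+^z,\beta_-^z)$.

\medskip\noindent\emph{Recovering the slopes.} Put $T(\zeta)=\int_{z_-}^\zeta R$ and $s=(\zeta-z_-)/\gamma$. For $\zeta\le z$ we have $\beta_\pm^z[0,F_\pm(\zeta)]=T(\zeta)$. So $(\beta_+^z,\beta_-^z)$ determines $F_+$ and $F_-$ as functions of $T\in[0,T(z)]$. By \eqref{eq:Fpm}, $\rd s=\rd T/F_-$. Hence it also determines them as functions of $s\in[0,(z-z_-)/\gamma]$, together with this interval. Again by \eqref{eq:Fpm},
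\[
\frac{\rd F_+}{\rd F_-}=\frac{c-\eta-\phi}{(1-\alpha)\gamma},\qquad
\frac{\rd}{\rd s}\,\frac{\rd F_+}{\rd F_-}=-\frac{\phi'(z_-+\gamma s)}{1-\alpha}.
\]
Thus $(\beta_+^z,\beta_-^z)$ determines $F_+$ and $\phi'$ on $(z_-,z)$, up to one common translation and dilation of the variable.

For $0<u<1$, let $\zeta_u=F_+^{-1}(u)\in J$ and $L_u=\zeta_u-z_-$. Let $\ell^u$ list the lengths on which $\phi'=\lambda_j$ within $(z_-,\zeta_u)$. By the previous paragraph and (F3), for each integer $k\ge1$ the bounded function
\[
k\,\mathbf 1\{\zeta_u<z<\zeta_u+L_u/k\}\,H(\ell^u/L_u)
\]
is $\mathcal G$-measurable. Integrating it against $\tilde\Lambda$ gives
\[
\int\min\{L_u,\ k(z_\alpha-\zeta_u)\}\,H(\ell^u/L_u)\,\rd\Lambda=0 .
\]
Letting $k\to\infty$ yields $\int H(\ell^u)\,\rd\Lambda=0$. Now let $u\uparrow1$, so that $\zeta_u\uparrow z_\alpha$. Finally let $\alpha\downarrow0$ through good levels, so that $\eta\downarrow0$ and the length vectors tend to $\ell$. Every integrand is bounded by a multiple of $Z$, which justifies the three limits.
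\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sec}]
By linearity and closure, it suffices to treat the tuple of all $b_j(S^w,\nu_a)$ for finitely many planar probes $\nu_a$. Repeating probes, we may assume there are $2^h$ of them, indexed by binary words $a$ of length $h$.

Start from a bounded box containing the support of $\pi$. Split it repeatedly at conditional medians, cycling through the coordinates of $w$. At depth $k$ this gives $2^k$ boxes $Q$, each of mass $2^{-k}$. Let $Q_k(w)$ be the one containing $w$, and let $S_Q$ be the law of $(z,t)$ given $w\in Q$. Each split halves the $\pi$-average side length in the coordinate being split. So $Q_k(w)$ shrinks to $w$ almost surely. By martingale convergence, $S_{Q_k(w)}\to S^w$ weakly for almost every $w$. Then (F2) gives
\[
B_k(w):=b_j(S_{Q_k(w)},\nu_a)\longrightarrow b_j(S^w,\nu_a),\qquad |B_k|\le Z .
\]

Label a box $Q$ of depth $k\ge h$ by the word $a(Q)$ of its last $h$ left or right choices. Repeated use of Lemma~\ref{lem:ops}(a) and (b) shows that the tuple of all $b_j(S_Q,\nu_{a(Q)})$ is attainable from $S$. So is the tuple with entries
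\[
2^{h-k}\sum_{Q:\,a(Q)=a}b_j(S_Q,\nu_a)=2^h\int\mathbf 1\{a(Q_k(w))=a\}\,B_k(w)\,\pi(\rd w).
\]
Replacing $B_k$ by $B_{k-h}$ changes this by $o(1)$. Under $\pi$, the label $a(Q_k(w))$ is uniform and independent of $Q_{k-h}(w)$. The entry therefore converges to $\int b_j(S^w,\nu_a)\,\rd\pi$, with domination by $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
Let $f$ be the density of $\mu$. Let $f_1$ and $q$ be the density and quantile function of $z$, and let $\kappa_u$ be the conditional law of $x'$ given $z=q(u)$. There are fixed distinct levels $u_1,u_2,\ldots\in(0,1)$ such that, almost surely:
\begin{itemize}
\item each $q(u_i)$ is a Lebesgue point of $z\mapsto f(z,\cdot)\in L^1(B)$, and $f(q(u_i),\cdot)>0$ almost everywhere on $B$;
\item $k^{-1}\sum_{i\le k}\delta_{q(u_i)}\otimes\kappa_{u_i}\to\mu$ weakly.
\end{itemize}
Indeed, for each $\omega$ independent uniform levels have these properties almost surely, and Fubini's theorem applies.

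Put $D_i=1/f_1(q(u_i))$ and $Y_i=(X_i'-o)/D_i$, where $X_i'\sim\kappa_{u_i}$. Let $U$ be uniform on $(0,1)$ and independent of $X_i'$. For $g\in\mathbb Q^{d-1}$ and $v\in\mathbb Q\cap(0,1)$, let $a(i,g,v)$ be the $v$-quantile of $U-\langle g,Y_i\rangle$, with $\omega$ fixed. It is unique, since this variable has a continuous law whose support is an interval. Write $[a]=\min\{1,a_+\}$. Let $\xi_1,\xi_2,\dots$ enumerate
\begin{equation}\label{eq:feat}
\frac{q(u_i)-z_-}{L},\qquad \frac{D_i}{L},\qquad \frac{D_i}{L}\,[a(i,g,v)] .
\end{equation}

\noindent\emph{Proof of (i).} These values determine
\[
\sup\{v:[a(i,g,v)]=0\}=\Pr(U\le\langle g,Y_i\rangle)=\bE\min\{1,\langle g,Y_i\rangle_+\},
\]
where $\sup\emptyset=0$. By continuity the last expression is determined for all real $g$. Rescaling $g$ gives $\int_0^h\Pr(\langle g,Y_i\rangle>s)\,\rd s$ for every $h>0$. Using $-g$ as well gives the law of $\langle g,Y_i\rangle$. By the Cram\'er--Wold theorem the law of $Y_i$ is determined, and hence so is that of $(X_i'-o)/L$. The weak convergence above then determines the law of $(X-(z_-,o))/L$ for $X\sim\mu$. This law determines $\mu^\circ$ and $\sigma_\mu/L$.

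\medskip\noindent\emph{Proof of (ii).} Take a finite list of triples $(i,g,v)$. Assign to the $r$th triple the strip between the $z$-quantiles $u_i+(r-1)/n$ and $u_i+r/n$. For large $n$ these strips are disjoint. Together with the slabs between them, they are the cells of a probe with sites $e_1,2e_1,\dots$. Subdivide the $r$th strip by the probe $v\delta_0+(1-v)\delta_{(1,-g/n)}$, and leave the other slabs whole.

Let this strip be $z_0<z<z_0+\Delta$. It is cut by the hyperplane
\[
\frac{z-z_0}{\Delta}-\frac{\langle g,x'-o\rangle}{n\Delta}=a_n,
\]
where $a_n$ is the $v$-quantile of the left side under the conditional law on the strip. So the two pieces meet $I\times\{o\}$ in the lengths $\Delta[a_n]$ and $\Delta(1-[a_n])$.

The Lebesgue point property gives $z_0=q(u_i)+O(1/n)$ and $n\Delta\to D_i$. It also shows that the conditional law of $((z-z_0)/\Delta,x')$ tends to that of $(U,X_i')$ in total variation. Hence $a_n\to a(i,g,v)$. The quantities $z_0-z_-$, $n\Delta$ and $n\Delta[a_n]$ are fixed linear combinations of the lengths in which the pieces meet the segment. After division by $L$, they converge almost surely to \eqref{eq:feat}.

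It remains to replace this two-level partition, for fixed $n$, by the cells of a single graded probe. The probe $\nu_\epsilon$ of Lemma~\ref{lem:ref} is graded for small $\epsilon$. Its cells, intersected with the closed box, are convex sets $C_j^\epsilon$. They converge to the pieces $C_j$ in $\mu$-measure, and hence in Lebesgue measure.

We check that the lengths converge too. All but finitely many points $x$ of the segment have a relative neighborhood in the closed box that lies in a single piece $C_j$. Suppose that $x\in C_k^\epsilon$ for some $k\ne j$ along a sequence $\epsilon\to0$. For a small fixed $h>0$, convexity gives $x+h(C_k^\epsilon-x)\subset C_k^\epsilon\cap C_j$. The left side has volume $h^d|C_k^\epsilon|$, which is bounded away from zero, while $|C_k^\epsilon\cap C_j|\to0$. This is a contradiction. So $x$ eventually lies only in $C_j^\epsilon$, and the lengths converge. A diagonal choice of $\epsilon=\epsilon_n$ proves (ii).
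\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:univ}}\label{sec:pfmain}

\begin{lem}[\bf Signed measures with zero score]\label{lem:signed}
Let $p\ge2$, and let $\Lambda$ be a finite signed measure on $\cD$ with $\int\|\mu\|^2\,\rd|\Lambda|<\infty$. Suppose $\int W_2^2(\mu,\nu)\,\rd\Lambda(\mu)=0$ for every probe $\nu$ supported in a nonempty open set $O$. Then $\Lambda$ integrates $\|\mu\|^2$, $\bar x_\mu$ and $\sigma_\mu\Phi(\mu^\circ)$ to zero, for all bounded Borel $\Phi$. If $\Lambda$ is concentrated on $\cD_0$, then $\Lambda=0$.
\end{lem}

\begin{proof}
Take any probe $\nu$, and let $\nu_{y,\tau}$ be its image under $x\mapsto y+\tau x$ with $\tau>0$. By \eqref{eq:split}, $\int W_2^2(\mu,\nu_{y,\tau})\,\rd\Lambda$ equals
\[
\int\|\mu\|^2\rd\Lambda-2\Big\langle y,\int\bar x_\mu\,\rd\Lambda\Big\rangle-2\tau\int M(\mu,\nu)\,\rd\Lambda
+\Lambda(\cD)\big(\|y\|^2+2\tau\langle y,\bar x_\nu\rangle+\tau^2\|\nu\|^2\big).
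\]
This polynomial in $(y,\tau)$ vanishes on a nonempty open set, so all its coefficients vanish. This gives the first two claims, and also $\int M(\mu,\nu)\,\rd\Lambda=0$ for every probe. By \eqref{eq:der} and dominated convergence, $\int b_j(\mu,\nu)\,\rd\Lambda=0$ for all $\nu$ and $j$. If $\Lambda\ne0$, Proposition~\ref{prop:key} with $P=|\Lambda|/|\Lambda|(\cD)$ now gives the third claim.

On $\cD_0$ the shape map is injective. By (F3), the third claim then says that $\sigma_\mu\Lambda(\rd\mu)=0$. Since $\sigma_\mu>0$, we conclude that $\Lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:signed} with $\Lambda=P-Q$ shows that (a) implies (c), and that (a) implies $P=Q$ on $\cD_0$. Since $|M(\mu^\circ,\nu)|\le\|\nu\|$, (c) implies (b) by \eqref{eq:split}. Clearly (b) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
For a finite signed measure $\Lambda$ on $\cD_0$, the function $\cF_\Lambda(\nu)=\int W_2^2(\mu,\nu)\,\rd\Lambda$ is continuous on $\cP([0,1]^p)$. By Lemma~\ref{lem:signed}, it vanishes on a dense set only if $\Lambda=0$. Part (i) follows from the Hahn--Banach and Riesz theorems. For (ii), take $\Lambda=f\,\Pi$ and note that a set of full $\Pi$-measure is dense. The operator $\mathcal A$ is compact and self-adjoint, so the spectral theorem gives the statement on eigenfunctions. For (iii), observe that $\iint\kappa\,\rd\Lambda\,\rd\Lambda=\int\cF_\Lambda^2\,\rd\Pi$.
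\end{proof}

\subsection{Proof of Theorem~\ref{thm:vor}}\label{sec:pfvor}

We first turn cell moments into centroids. Given a probe $\nu$ and functions $\hat f_k=\sum_jc_{kj}b_j(\cdot,\nu)$ for $k\in[K]$, put
\[
\nu_k=\sum_j\theta_j\,\delta_{\tau y_j+\tau^2c_{kj}e_1}.
\]
By \eqref{eq:der}, $M(\mu,\nu_k)=\tau M(\mu,\nu)+\tau^2\hat f_k(\mu)+o(\tau^2)$ as $\tau\downarrow0$. Also $\|\nu_k\|^2=\tau^2\|\nu\|^2+O(\tau^3)$. Hence for every $\mu\in\cD$,
\begin{equation}\label{eq:cent}
W_2^2(\mu,\nu_l)-W_2^2(\mu,\nu_k)=2\tau^2\big(\hat f_k(\mu)-\hat f_l(\mu)\big)+o(\tau^2).
\end{equation}

\noindent\emph{Proof of (ii).} By Proposition~\ref{prop:key}, the tuple $(\sigma_\mu\mathbf 1\{Y=k\})_{k\le K}$ is attainable. Since $\sigma_\mu>0$, there are a probe $\nu$ and $\hat f_k\in V(\mu,\nu)$ such that $\hat f_Y>\max_{l\ne Y}\hat f_l$ with probability greater than $1-\epsilon$. Now use \eqref{eq:cent} and take $\tau$ small.

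\medskip\noindent\emph{Proof of (i).} Regard the data as a family $\mu$ on $\Omega=[n]$ with the uniform law, so that $L^1(\bP)=\R^n$. It suffices to show that some basis of $\R^n$ is attainable. Then $V(\mu,\nu)=\R^n$ for some $\nu$, and we may take $\hat f_k=\mathbf 1_{G_k}$ in \eqref{eq:cent}. We may replace $\mu$ by any $\mu'\preceq\mu$.

\medskip\noindent\emph{Step 1} (\textbf{Reduce to the plane}). Truncate as in the proof of Proposition~\ref{prop:key}, mildly enough that the shapes stay distinct. Consider copies of the truncated measures, translated and dilated so that their boxes are centered at $0$ with $z$-side one. These copies are distinct and compactly supported. Their characteristic functions are analytic, so they take distinct values at some point $(\lambda,g)$ with $g\ne0$. The images of the copies under $(z,x')\mapsto(z,\langle g,x'\rangle)$ are therefore distinct. They are regular measures on centered rectangles with $z$-side one, so their shapes are distinct.

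By Lemma~\ref{lem:ops}(b), we may thus assume that $p=2$ and that each $\mu_i$ is regular on a rectangle. Choose a good level $\alpha$ so small that the upper parts $\mu_i^+$ have distinct shapes. Apply Lemma~\ref{lem:enc} to $\mu^+$ with $o=t_\alpha$. It gives a graded probe $\nu$ for which the vectors $\ell^\nu/L$ are distinct for the $n$ indices.

\medskip\noindent\emph{Step 2} (\textbf{Separate the data by one number}). Let $S$ be the one-sided sliver of mass $m$ with $\nu^+=\nu$. Its density is $m^{-1}\rho(z)\mathbf 1\{0<t<c-\phi(z)\}$, where $\rho$ is supported on $I=(z_-,z_+)$. For large $m$, $c>\sup_I\phi$ for every index. Choose a good level $\alpha'\le1/2$ for $S$ whose quantile lies below $\inf_I(c-\phi)$ for every index. The slice of $S$ is then $\rho/m$. By \eqref{eq:Fpm}, the distribution function $F_+$ of $z$ under $S^+$ satisfies
\[
F_+'=\rho\,\Big(\frac1{\|\rho\|_1}+\frac{\bar\phi-\phi}{m(1-\alpha')}\Big),\qquad \bar\phi=\frac{\int\phi\rho}{\|\rho\|_1}.
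\]
Put $R(z)=\int_{z_-}^z\rho$, and let $\beta$ be the image of $R(z)\mathbf 1_I(z)\,\rd z$ under $F_+$.

We claim that $\beta_1,\dots,\beta_n$ are distinct when $m$ is large. Translating or dilating $\mu_i$ does not change $\beta_i$, so to prove the claim we may take $I=(0,1)$ for all indices. Fix $i\ne j$.
\begin{itemize}
\item Suppose $\rho_i\ne\rho_j$. As $m\to\infty$, $\beta$ tends weakly to $\|\rho\|_1\,u\,\rd q(u)$, where $q$ is the quantile function of $\rho/\|\rho\|_1$. Since $q$ runs from $0$ to $1$, this limit determines $\rho$. So $\beta_i\ne\beta_j$ for large $m$.
\item Suppose $\rho_i=\rho_j$. Given $\rho$, the identity $\beta[0,F_+(z)]=\int_0^zR$ shows that $\beta$ determines $F_+$. It then determines $\phi'$, and hence $\ell^\nu/L$. So $\beta_i\ne\beta_j$ by Step 1.
\end{itemize}

Finitely many of the values $\beta[u,1]$ therefore separate the indices. Taking generic positive coefficients, we obtain a positive nondecreasing step function $\Upsilon$ for which the numbers $A_i=\int\Upsilon\,\rd\beta_i$ are distinct. Relabel the data and choose numbers $\tau_k$ with
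\[
0<\tau_0<A_1<\tau_1<A_2<\dots<A_n<\tau_n .
\]

\noindent\emph{Step 3} (\textbf{Construct a triangular basis}). Let $S'\preceq S$ be the one-sided sliver of mass $\tau_n/m$ at level $\alpha'$, for the probe on the $z$-axis with quantile function $\Upsilon$. Its density is $\tau_n^{-1}\rho(z)\mathbf 1\{0<t<c'-\chi(z)\}$, where $\chi'=\Upsilon(F_+)$. Cut $S'$ into horizontal layers numbered $0,\dots,n$ from the top, so that layers $0,\dots,k$ have total mass $\tau_k/\tau_n$. As in \eqref{eq:A}, the right endpoint of layer $k$ is
\[
E_k=\sup\Big\{z\in I:\int_{z_-}^z\chi'R<\tau_k\Big\}.
\]
For index $i$ we have $\int_I\chi'R=A_i$. Hence $E_k=z_+$ if $i\le k$, and $E_k<z_+$ if $i>k$.

Each $E_k$ is attainable from layer $k$, as a limit of conditional means on its rightmost quantile slabs. By Lemma~\ref{lem:ops}(a), the tuple $(E_0,\dots,E_n)$ is attainable from $S'$, and hence from $\mu$. The $i$th entry of $E_n-E_k$ is zero for $i\le k$ and positive for $i>k$. So $(E_n-E_k)_{0\le k<n}$ is an attainable basis of $\R^n$. \qed

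\end{document}
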